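# Evaluating and optimizing margin bounds for structured classification: A sharp approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical term in the PAC-Bayesian margin bound of Bartlett, Collins, McAllester and Taskar. This term charges each example the largest loss of any label that becomes optimal under a small perturbation of the part scores. We ask whether it can be computed when inference is easy, and we determine exactly how well it can be approximated when the loss counts incorrect parts. If the margin may be inflated by a factor $K>1$, the structured ramp loss approximates the term within a factor $(K+1)/(K-1)$, using two inference calls. Achieving any smaller constant is NP-hard. The same threshold holds for weighted context-free grammars, unless NP has quasi-polynomial algorithms. It is also the threshold for minimizing the term over weight vectors at any sufficiently small fixed margin, which settles the feasibility of direct optimization in this regime. Markov chains behave differently: for every $K>1$ they admit factor 1 in quasi-polynomial time.

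## 1 Introduction

In structured classification a label is a composite object, such as a tag sequence or a parse tree, and a linear classifier predicts the label whose parts have the highest total score. There are exponentially many labels, but dynamic programming often finds the best one quickly. A margin bound relates the risk of such a classifier to an empirical term, which measures how badly the classifier could do on the sample if its scores were slightly wrong. This paper asks whether that term can be computed.

We work with the bound of [2]. Its empirical term, the *margin loss* $\mathcal L(w,\gamma)$, is the largest loss of a label that no competitor beats by more than $\gamma$ times the distance between the two. The earlier bound of [17] measures this distance along a detour through the true label, and removing the detour is the main improvement in [2]. That paper leaves open whether the improved bound, or a simplification of it, can be optimized directly. The more basic problem of evaluating it at a single $w$ does not seem to have been considered. This problem also arises without reference to learning: $\mathcal L$ is the worst error that a tagger or parser can make when its part scores are known only up to intervals.

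We call a number $\hat L$ a *$(K,\rho)$-estimate* if

$$\mathcal L(w,\gamma)\le \hat L\le \rho\,\mathcal L(w,K\gamma).$$

The left inequality allows $\hat L$ to be substituted into the bound. The right one limits what is lost by doing so.

We prove three results. The first is that, for losses that count incorrect parts, efficient $(K,\rho)$-estimates exist exactly when $\rho\ge (K+1)/(K-1)$, under standard complexity assumptions. The estimate that attains the threshold is the ramp loss of [10, 15]. The upper bound has a short proof, and most of our work goes into the matching lower bound. That bound holds for weighted context-free grammars, even with one example and one feature.

The second result is that minimizing the margin loss over $w$, at a small fixed margin, has the same threshold. The third is that for Markov chains a $(K,1)$-estimate can be computed in quasi-polynomial time for every $K>1$. Tagging and parsing are interchangeable for the training algorithm of [2], but they differ for its bound.

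The closest earlier work on evaluating such bounds concerns a later bound [14], which measures margins from the true label. Its empirical term can be computed in polynomial time for models of bounded treewidth [3], or replaced by a maximum over sampled labels [12]. Generalization bounds for the ramp loss appear in [15].

The labels over which the margin loss maximizes are known in interval optimization as possibly optimal solutions. It is NP-complete to decide whether a given arc lies on a possibly optimal path [6]. This gives hardness of exact evaluation for a loss concentrated on one part. In contrast, deciding whether the best labeling survives all perturbations is no harder than inference [7]. We know of no earlier approximation threshold for the margin loss. Techniques that we borrow are credited where they are used.

Our lower bounds concern the margin loss, and do not prevent one from estimating the loss of a randomized classifier by sampling. They treat the grammar as part of the input. We leave open whether the result for grammars follows from P $\ne$ NP alone, and what the threshold is for tree-structured Markov random fields.

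## 2 The Setting

We use the bit-vector formulation of [2]. An input $x$ has a set of labels $\mathcal Y(x)\subseteq\{0,1\}^{\ell}$. Bit $k$ represents a part, and has a feature vector $\Phi(x,k)\in\mathbb R^d$. Fix an example $(x,y)$ and a weight vector $w$, and define

$$\Phi(x,\hat y)=\sum_k \hat y_k\Phi(x,k),\qquad s(\hat y)=w\cdot\Phi(x,\hat y),\qquad E(\hat y,\hat y')=\sum_{k:\ \hat y_k\ne\hat y'_k}\|\Phi(x,k)\|.$$

For a loss $L$ with values in $[0,1]$, let

$$\mathcal C(w,\gamma)=\{\hat y\in\mathcal Y(x):\ s(\hat y)\ge s(\hat y')-\gamma E(\hat y,\hat y')\ \text{ for all }\hat y'\in\mathcal Y(x)\},$$

$$\mathcal L(w,\gamma)=\max_{\hat y\in\mathcal C(w,\gamma)}L(x,y,\hat y).$$

An extra argument $S$, as in $\mathcal L(w,\gamma,S)$, denotes the average over a sample of $n$ examples. For unit $w$, the bound of [2] is an increasing function of $\mathcal L(w,\gamma,S)$ and of a complexity term of order $\ln(\ell n)/(n\gamma^2)$. Optimizing it at a fixed margin therefore means minimizing $\mathcal L(w,\gamma,S)$.

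A *decoder* is an algorithm that maximizes any given linear function over $\mathcal Y(x)$. Quasi-polynomial time means time $2^{(\log T)^{O(1)}}$ on inputs of size $T$, and QP is the corresponding complexity class.

The set $\mathcal C$ depends on $w$ only through the part scores $\theta_k=w\cdot\Phi(x,k)$. We also write $\mathcal C(\theta,\gamma)$ for an arbitrary vector of part scores.

**Lemma 1.** *A label belongs to $\mathcal C(\theta,\gamma)$ if and only if it maximizes $(\theta+\xi)\cdot\hat y$ for some $\xi$ with $|\xi_k|\le\gamma\|\Phi(x,k)\|$ for all $k$. Hence, if $|\theta_k-\theta'_k|\le\sigma\|\Phi(x,k)\|$ for all $k$, then $\mathcal C(\theta,\gamma)\subseteq\mathcal C(\theta',\gamma+\sigma)$.*

*Proof.* Every such $\xi$ satisfies $\xi\cdot(\hat y-\hat y')\le\gamma E(\hat y,\hat y')$. The choice $\xi_k=\gamma\|\Phi(x,k)\|(2\hat y_k-1)$ gives equality for all $\hat y'$ at once. For the second claim, add $\theta-\theta'$ to the perturbation. ∎

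### 2.1 Models and losses

Write $L(x,y,\hat y)=D(\hat y)/c$, where $c>0$ is a normalizing constant that may depend on the example, and $D$ is an affine function of the bits with $D(y)=0$. We say that the loss has *distortion* $\beta$ if, for all labels,

$$|D(\hat y)-D(\hat y')|\le E(\hat y,\hat y')\qquad\text{and}\qquad E(\hat y,y)\le\beta D(\hat y). \tag{1}$$

The loss is *matched* if $\beta=1$, that is, if $D(\hat y)=E(\hat y,y)$. We will see in Section 4.3 that some assumption of this kind is necessary.

**Example 1: Markov Random Fields.** Take a graph with degrees between 1 and $\Delta$. Use one bit, with a unit feature vector, for each configuration of each edge. The fraction of incorrectly labeled edges is a matched loss. The Hamming distance $H$ between node labelings satisfies $H\le E\le2\Delta H$, so the Hamming loss has distortion $2\Delta$.

**Example 2: Weighted Context-Free Grammars (WCFGs).** Take a grammar in Chomsky normal form and a sentence $x$. A part is a binary rule together with its start, split and end positions, and it has a unit feature vector. Every parse has $|x|-1$ parts. The *rule loss* is the fraction of the parts of $\hat y$ that do not occur in $y$. It equals $E(\hat y,y)/(2|x|-2)$, so it is matched. The CKY algorithm is a decoder.

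## 3 The ramp loss as an estimate

The ramp loss at scale $\tau>0$ is

$$R(w,\tau)=\frac1{\tau c}\Big(\max_{\hat y}\big(s(\hat y)+\tau D(\hat y)\big)-\max_{\hat y}s(\hat y)\Big).$$

It can be computed with two decoder calls. We also define $\mathcal C'$ and $\mathcal L'$ in the same way as $\mathcal C$ and $\mathcal L$, but with $\beta(D(\hat y)+D(\hat y'))$ in place of $E(\hat y,\hat y')$. For the Hamming loss of Example 1, $\mathcal L'$ is the empirical term of [17], as stated in [2].

**Theorem 1.** *If the loss has distortion $\beta$, then for all $w$, all $\gamma>0$ and all $K>1$,*

$$\mathcal L(w,\gamma)\le\mathcal L'(w,\gamma)\le\frac{K+1}{K-1}R(w,K\beta\gamma)\le\frac{K+1}{K-1}\mathcal L(w,K\beta\gamma).$$

*In particular, for a matched loss, two decoder calls give a $\big(K,\frac{K+1}{K-1}\big)$-estimate.*

*Proof.* The triangle inequality and (1) give $\mathcal C\subseteq\mathcal C'$, which is the first inequality.

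Put $\tau=K\beta\gamma$ and $r=cR(w,\tau)$. Let $y_0$ maximize $s$, and let $y_\tau$ maximize $s+\tau D$. Substituting $y_0$ in the first maximum defining $R$, and then $y_\tau$ in the second, shows that $D(y_0)\le r\le D(y_\tau)$. For every $\hat y'$,

$$s(y_\tau)\ge s(\hat y')+\tau\big(D(\hat y')-D(y_\tau)\big)\ge s(\hat y')-\tau E(y_\tau,\hat y').$$

Thus $y_\tau\in\mathcal C(w,\tau)$, which proves the last inequality.

Finally, let $\hat y\in\mathcal C'(w,\gamma)$. Comparing it with $y_0$ gives $s(\hat y)-s(y_0)\ge-\beta\gamma(D(\hat y)+r)$. Hence

$$K\beta\gamma\, r\ge s(\hat y)+K\beta\gamma D(\hat y)-s(y_0)\ge(K-1)\beta\gamma D(\hat y)-\beta\gamma\, r,$$

so $(K-1)D(\hat y)\le(K+1)r$. ∎

The theorem limits the gain from removing the detour through the true label, and the limit is exact. To see this, suppose $K<\kappa\le1/\gamma$, and take the labels $y=(0,0)$, $(1,0)$ and $(1,1)$ with a matched loss. Give the first bit feature norm 1 and score 1. Give the second bit feature norm $\lambda=2/(\kappa-1)$ and score $-\kappa\gamma\lambda$. Then $(1,1)$ lies in $\mathcal C'(w,\gamma)$ but not in $\mathcal C(w,K\gamma)$. Therefore $\mathcal L'(w,\gamma)/\mathcal L(w,K\gamma)=(\kappa+1)/(\kappa-1)$, which tends to the factor in the theorem as $\kappa\downarrow K$.

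## 4 Hardness of better estimates

We now show that in the worst case no efficient algorithm recovers any constant fraction of this gain.

**Theorem 2.** *Fix $K>1$, $1\le\rho<\frac{K+1}{K-1}$, and a rational $\gamma$ with $0<\gamma<\frac{K-1}{(K+1)(K+2)}$. There is an $\epsilon>0$ such that the problem of computing a number $\hat L$ with*

$$\mathcal L(w,\gamma)\le\hat L\le\rho\,\mathcal L(w,K\gamma)+\epsilon$$

*(a) is NP-hard for a family of label sets with a matched loss and a polynomial-time decoder;*

*(b) has no quasi-polynomial algorithm for WCFGs with the rule loss, unless* NP $\subseteq$ QP.

*Both statements hold with $d=1$, $w=1$, and all features equal to $\pm1$.*

A $(1,\rho)$-estimate is a $(K,\rho)$-estimate for every $K>1$. So when $\gamma$ is part of the input, the theorem rules out every constant-factor approximation of $\mathcal L(w,\gamma)$ itself.

The proof replaces the labels $(1,1)$ and $(1,0)$ in the example above by two large families, built from a Boolean formula. If the formula is unsatisfiable, every label in the first family is close to one in the second. If it is satisfiable, some label in the first family shares almost no errors with any label in the second. The two parts of the theorem are proved together, and we call their constructions versions (a) and (b).

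### 4.1 Checking systems

A *checking system* consists of integers $N\ge t\ge1$ and seven matchings on $\{1,\dots,N\}$. Each matched pair carries a constraint on two letters from an alphabet $\Sigma$. A word in $\Sigma^N$ is *clean* if it violates no constraint. It is *flagged* if it violates at least $t$ constraints of a single matching. A matching is *non-crossing* if it has no pairs $\{a,b\}$ and $\{a',b'\}$ with $a<a'<b<b'$.

**Lemma 2.** *For a fixed alphabet $\Sigma$, a Boolean formula can be mapped in polynomial time to a checking system with the following properties. If the formula is satisfiable, some word is clean. If it is unsatisfiable, every word is flagged. One can ensure either that*

*(a) $N/t=O(1)$, or that*

*(b) $N/t=O(\log N)$ and all the matchings are non-crossing.*

*In each version, two given formulas can be mapped to systems with the same $N$ and $t$, with $N$ exceeding any prescribed constant.*

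The proof, which uses the PCP theorem, is in Appendix A.

### 4.2 Amplification

A clean word and a flagged word differ in at least $t$ positions, because the pairs of a matching are disjoint. We amplify this difference by substituting the system into itself. Recursive substitution was used in a similar way in [13], for min-max path problems.

Fix $\omega\in(0,1)$ and a prime $q\ge\max\{|\Sigma|,2/\omega\}$, and regard $\Sigma$ as a subset of $\mathbb F_q$. Put

$$h=\lceil (N/t)\ln(2/\omega)\rceil,\qquad m=(Nq)^h.$$

A *word tree* is a complete ordered $N$-ary tree of depth $h$ with a letter at each node other than the root. The children of each internal node spell a word in $\Sigma^N$. The tree is *flagged* if all of these words are flagged.

Let $\Omega$ be the set of triples $(v,z,b)$, where $v$ is a leaf, $z\in\mathbb F_q^h$ and $b\in\mathbb F_q$. We call these triples *slots*. A word tree *marks* the slot $(v,z,b)$ if $b=z\cdot a_v$, where $a_v\in\Sigma^h$ lists the letters on the path to $v$. Thus each leaf carries a Hadamard codeword, and the tree marks $m$ of the $qm$ slots. Let $\mathcal A$ be the family of sets marked by word trees, and let $\mathcal B\subseteq\mathcal A$ be the family of sets marked by flagged trees.

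**Lemma 3.** *If every word is flagged, then $\mathcal A=\mathcal B$. If some word is clean, then there is an $A^\circ\in\mathcal A$ with $|A^\circ\cap B|\le\omega m$ for all $B\in\mathcal B$.*

*Proof.* The first claim is immediate. For the second, let $A^\circ$ come from the tree that spells a clean word below every internal node, and compare this tree with any flagged tree. Call a node *shared* if the two trees have the same letters along the path to it.

A shared internal node has at most $N-t$ shared children. So the fraction of leaves that are shared is at most $(1-t/N)^h\le\omega/2$. At any other leaf the two strings $a_v$ and $a'_v$ differ, and $z\cdot a_v=z\cdot a'_v$ for a fraction $1/q\le\omega/2$ of the vectors $z$. ∎

### 4.3 The reduction

Choose rational constants $\kappa\in(K,K+1]$ and $\omega\in(0,1)$ such that

$$\lambda=\frac{2(1-\omega)}{\kappa-1}\quad\text{satisfies}\quad 1+\lambda>\rho.$$

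This is possible because $\rho<1+2/(K-1)$. Since $\lambda\le2/(K-1)$, the assumption on $\gamma$ gives

$$\gamma\big(K+(\kappa+K)\lambda\big)\le\gamma\,\frac{(K+1)(K+2)}{K-1}<1. \tag{2}$$

Add a set $F$ of $f=\lfloor\lambda m\rfloor$ new slots, so that there are $J=qm+f$ slots in all. Define

$$\mathcal M=\{\emptyset\}\ \cup\ \{A\cup F: A\in\mathcal A\}\ \cup\ \mathcal B.$$

**Lemma 4.** *In time polynomial in $m$ one can construct an example $(x,y)$ with $d=1$, features $\pm1$ and a matched loss, with the following properties. There is a map $X$ from $\mathcal Y(x)$ onto $\mathcal M$ with $X(y)=\emptyset$, and there is a number $U>0$, such that*

$$\Phi(x,\hat y)-\Phi(x,y)=U\big(|X(\hat y)\cap\Omega|-\kappa\gamma|X(\hat y)\cap F|\big), \tag{3}$$

$$U\,|X(\hat y)\triangle X(\hat y')|\le E(\hat y,\hat y')\le U\big(|X(\hat y)\triangle X(\hat y')|+1\big). \tag{4}$$

*The numbers $U$ and $c$ depend only on $J$, and $c\le2JU$. In version (a) the label set has a polynomial-time decoder. In version (b) the example is a WCFG with the rule loss.*

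The proof is in Appendix B. Put $u=U/c$.

**Lemma 5.** *For all sufficiently large $m$:*

1. *If the formula is satisfiable, then $\mathcal L(1,\gamma)\ge u(m+f)$.*
2. *If the formula is unsatisfiable, then $\mathcal L(1,K\gamma)\le u(m+1)$.*
3. *In either case, $\mathcal L(-1,K\gamma)\le u$.*

*Proof.* Measure scores relative to $y$, and measure scores and distances in units of $U$. By (3), when $w=1$, the labels with marks $\emptyset$, $A\cup F$ and $B$ have scores $0$, $m-\kappa\gamma f$ and $m$. The middle score is positive by (2).

For the first claim, take a label $\hat y$ with marks $A^\circ\cup F$. Only labels with marks $B\in\mathcal B$ have a higher score, and their advantage is $\kappa\gamma f$. By Lemma 3 and (4), their distance from $\hat y$ is at least

$$f+2(1-\omega)m=f+(\kappa-1)\lambda m\ge\kappa f.$$

So $\hat y\in\mathcal C(1,\gamma)$. Its distance from $y$ is at least $m+f$.

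For the second claim, $\mathcal A=\mathcal B$. A label with marks $A\cup F$ therefore has a competitor with marks $A$. This competitor is at distance at most $f+1$, and its advantage is $\kappa\gamma f$, which exceeds $K\gamma(f+1)$ for large $m$. Hence every label in $\mathcal C(1,K\gamma)$ has at most $m$ marks.

For the third claim, take $w=-1$. A label with a nonempty set of marks trails $y$ by at least $m-\kappa\gamma f$, and is at distance at most $m+f+1$ from it. By (2), $m-\kappa\gamma f>K\gamma(m+f+1)$ for large $m$. So only labels without marks belong to $\mathcal C(-1,K\gamma)$. ∎

*Proof (of Theorem 2).* We have $u\ge1/(2J)\ge1/(2(q+\lambda)m)$. For large $m$ we also have $m+f-\rho(m+2)\ge(1+\lambda-\rho)m/2$. With $\epsilon=(1+\lambda-\rho)/(10(q+\lambda))$, it follows that

$$u(m+f)>\rho\,u(m+2)+2\epsilon. \tag{5}$$

By Lemma 5 and (5), the formula is satisfiable if and only if $\hat L\ge u(m+f)$.

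In version (a) the depth $h$ is bounded, so $m$ is polynomial in the size of the formula. In version (b), $h=O(\log N)$ and $m=2^{O(\log^2N)}$. A quasi-polynomial algorithm applied to an input of this size takes time quasi-polynomial in $N$. ∎

The construction also explains assumption (1). Replace the loss by the single bit that indicates whether the first slot of $F$ is marked. The proof of Lemma 5 then gives $\mathcal L(1,\gamma)=1$ for satisfiable formulas and $\mathcal L(1,K\gamma)=0$ for unsatisfiable ones. For general losses that decompose over parts, therefore, no constants $K$ and $\rho$ are achievable.

## 5 Direct optimization of the bound

We now turn to the choice of $w$. Call a unit vector $w$ a *$(K,\rho)$-minimizer* if

$$\mathcal L(w,\gamma,S)\le\rho\min_{\|w^*\|=1}\mathcal L(w^*,K\gamma,S). \tag{6}$$

Figure 1 gives an algorithm that minimizes the ramp loss over a finite set of candidates. The candidates form a perceptron-style cover of the kind used in [18]. Exhaustive search at a fixed margin was used for binary classification in [5]. We describe the algorithm in exact real arithmetic.

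---

**Inputs:** A sample $S$ with a matched loss, a margin $\gamma$, and constants $1<K'<K$.

**Algorithm:**

- Set $\sigma=(K-K')\gamma$. Let $\Psi$ contain the vectors $\pm\Phi(x_i,k)/\|\Phi(x_i,k)\|$, for all nonzero feature vectors in the sample.
- Let $\mathcal W$ contain every vector that can be reached from $0$ in at most $1/\sigma^2$ steps. A step adds $\sigma\psi$ for some $\psi\in\Psi$ and then projects onto the unit ball.
- Find the $\hat w\in\mathcal W$ that minimizes $R(\hat w,K'\gamma,S)$.

**Output:** $\hat w/\|\hat w\|$, or any unit vector if $\hat w=0$.

**Fig. 1.** Direct optimization through the ramp loss.

---

**Theorem 3.** *Let $P$ be the total number of bits in the sample. The algorithm in Figure 1 returns a $\big(K,\frac{K'+1}{K'-1}\big)$-minimizer, using at most $2n(2P+1)^{1/\sigma^2}$ decoder calls. Hence, for fixed $\gamma$, $K$ and $\rho>\frac{K+1}{K-1}$, a $(K,\rho)$-minimizer can be found with polynomially many decoder calls and arithmetic operations.*

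*Proof.* The bound on the number of calls follows by counting sequences of steps.

Fix a unit vector $w^*$, and start from $w=0$. While some $\psi\in\Psi$ has $\psi\cdot(w^*-w)>\sigma$, take the corresponding step. Adding $\sigma\psi$ decreases $\|w-w^*\|^2$ by more than $\sigma^2$, and projection does not increase it. The process therefore stops at some $w\in\mathcal W$. At that point Lemma 1 gives $\mathcal L(w,K'\gamma,S)\le\mathcal L(w^*,K\gamma,S)$. By Theorem 1,

$$\tfrac{K'-1}{K'+1}\,\mathcal L(\hat w,\gamma,S)\le R(\hat w,K'\gamma,S)\le R(w,K'\gamma,S)\le\mathcal L(w^*,K\gamma,S).$$

Normalization cannot increase the margin loss. Indeed, $\mathcal C(\hat w/\|\hat w\|,\gamma)=\mathcal C(\hat w,\gamma\|\hat w\|)\subseteq\mathcal C(\hat w,\gamma)$, and $\mathcal C(0,\gamma)$ contains every label. For the last claim, take $K'$ close to $K$. ∎

Optimization could in principle be easier than evaluation, since an optimizer need not report the value that it attains. The next theorem shows that the threshold is the same. Its proof uses Selman's argument [16] that choosing between two formulas is as hard as deciding satisfiability.

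**Theorem 4.** *Let $K$, $\rho$, $\gamma$ and $\epsilon$ be as in Theorem 2 and its proof. Consider the problem of finding a unit vector that satisfies (6) up to an additive error $\epsilon$. For the label sets of version (a), it has no polynomial algorithm unless* P $=$ NP. *For WCFGs with the rule loss, it has no quasi-polynomial algorithm unless* NP $\subseteq$ QP. *Both statements hold with $n=2$ and $d=1$.*

*Proof.* Given formulas $\varphi_+$ and $\varphi_-$, construct an example from each, with the same $N$ and $t$, and hence the same $m$, $f$ and $u$. Negate all the features of the second example. In version (b), give the two grammars different terminal symbols, so that they can be merged into one grammar.

Suppose that $\varphi_+$ is satisfiable and $\varphi_-$ is not. Lemma 5 gives

$$\mathcal L(1,\gamma,S)\ge \tfrac u2(m+f),\qquad \mathcal L(-1,K\gamma,S)\le \tfrac u2(m+2).$$

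By (5), the algorithm must return $-1$. By symmetry, it must return $+1$ if only $\varphi_-$ is satisfiable. So whenever at least one formula is satisfiable, the formula whose sign is opposite to the output is satisfiable.

Now take any formula. Apply this selection to the two formulas obtained by fixing its first variable, and repeat on the selected formula until all the variables are fixed. The resulting assignment satisfies the original formula if any assignment does. ∎

We can also compare direct optimization with convex training. The hinge loss is obtained from $R(w,\tau)$ by replacing $\max_{\hat y}s(\hat y)$ with $s(y)$. For a matched loss and $\|w\|\le1$, the proof of Theorem 1 gives $0\le s(y_0)-s(y)\le D(y_0)\le cR$. So the hinge loss lies between $R$ and $(1+1/\tau)R$. Minimizing it over the unit ball, with $\tau=K\gamma$, and then normalizing yields (6) with

$$\rho=\frac{K+1}{K-1}\Big(1+\frac1{K\gamma}\Big).$$

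Theorem 3 removes the second factor, at a cost exponential in $1/\gamma^2$. Both effects are familiar from binary classification. There a factor of order $1/\gamma$ is inherent in convex surrogates [4], and proper constant-factor learning needs time exponential in $\gamma^{-2+o(1)}$ under the exponential time hypothesis [8].

## 6 Markov chains

Consider Example 1 on a chain with nodes $0,\dots,N$. The two end nodes carry fixed start and stop symbols, and every other node has at most $V$ values. Here $V$ is part of the input, just as the grammar is in Theorem 2.

**Theorem 5.** *Let $\|w\|\le1$ and $\gamma,\eta\in(0,1]$, and let the loss be any affine function of the bits. For a chain with $N\ge2$, a $(1+\eta,1)$-estimate can be computed with*

$$\big(VN/(\eta\gamma)\big)^{O(\eta^{-1}\log N)}$$

*arithmetic operations.*

The proof is in Appendix C. Using this estimate in Figure 1, in place of the ramp loss, gives a $(K,1)$-minimizer in quasi-polynomial time for every fixed $K>1$ and $\gamma$.

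The difference from grammars has a simple source. On a chain, a competitor splits into independent detours, each of which meets the given label only at its two ends. A competing parse can reuse many separate subtrees of the given parse, and can check relations among them as it does so.

## A Proof of Lemma 2

We use the PCP theorem in its bounded-degree form [1, 9]:

> There are a finite alphabet $\Sigma$, constants $\Delta$ and $\delta>0$, and a polynomial-time map from formulas to graphs of degree at most $\Delta$, with a constraint on $\Sigma\times\Sigma$ at each edge. If the formula is satisfiable, some assignment of letters to the vertices satisfies every edge. Otherwise every assignment violates at least a fraction $\delta$ of the edges.

Discard isolated vertices, and let $e$ be the number of edges. Taking disjoint copies of the graph preserves these properties. We may therefore make $e$ large, and equal for two given formulas. The numbers $N$ and $t$ below depend only on $e$. Call the two ends of each edge *tokens*, and put $t=\lceil\delta e/(7\Delta)\rceil$.

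**Version (a).** The positions are the $N=2e$ tokens. The two tokens of an edge are joined by the constraint of that edge. The tokens at each vertex are arranged in a path, and neighbors on the path are required to be equal. The edge constraints form one matching and the vertex constraints form two. The remaining matchings are empty.

**Version (b).** We remove crossings by subdividing logarithmically often, as in [11]. Radix sort gives a direct construction.

Number the vertices with $r=\lceil\log_2 2e\rceil$ bits. Layer 0 lists the tokens edge by edge. For $i=1,\dots,r$, layer $i$ is obtained from layer $i-1$ by a stable sort on the $i$th least significant bit of the vertex number. In layer $r$ the tokens at each vertex are consecutive. Write the layers from left to right, reversing the odd ones. This gives $N=2e(r+1)$ positions.

Impose the edge constraints in layer 0, and the vertex constraints in layer $r$. These join adjacent positions, and form three non-crossing matchings. Also require the copies of each token in consecutive layers to be equal.

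Tokens with the same $i$th bit have the same relative order in layers $i-1$ and $i$. Exactly one of these layers is written in reverse, so the copy constraints of these tokens are nested. Sorting passes of the same parity occupy disjoint intervals. Grouping the copy constraints by the parity of the pass and the value of the bit therefore gives four more non-crossing matchings.

**Analysis.** In both versions a satisfying assignment gives a clean word. Conversely, given any word, assign to each vertex the letter at its first token, using layer $r$ in version (b). An edge is satisfied provided that its own constraint, the copy constraints of its tokens, and the vertex constraints at its ends all hold. Each violated constraint thus spoils at most $\Delta$ edges.

If the formula is unsatisfiable, the word must violate at least $\delta e/\Delta$ constraints, and so at least $t$ in one of the seven matchings. The bounds on $N/t$ follow from the definitions. ∎

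## B Proof of Lemma 4

Let $W$ be the least integer with $W\ge2J$ for which $\kappa\gamma W$ is an integer, and put $U=2W$. Then $W=O(J)$. Note also that $\kappa\gamma<1$.

Give each slot $W$ *marked parts* and $W$ *blank parts*. A label contains all the marked parts of each slot that it marks, and all the blank parts of every other slot. The features are as follows.

- In a slot of $\Omega$, marked parts have feature $+1$ and blank parts have feature $-1$.
- In a slot of $F$, exactly $\kappa\gamma W$ of the marked parts have feature $-1$, and all other parts have feature $+1$.

Marking a slot changes $U$ bits. It adds $U$ to $\Phi$ if the slot is in $\Omega$, and it adds $-\kappa\gamma U$ if the slot is in $F$.

**Version (a).** Take one label for each member of $\mathcal M$, with no other parts, and put $c=JU$. Then (3) and (4) hold.

A linear function of the bits is a constant plus a sum of weights over the marked slots. To maximize it over $\mathcal B$, process the nodes of the word tree from the leaves up. For each node, and each possible string of letters on the path to it, compute the best total weight below that node.

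At a leaf this is the weight of a codeword. At an internal node we must find the best flagged word, given a value for each letter in each position. For each of the seven matchings, this is done by dynamic programming over its pairs and unmatched positions, keeping a count of the violated constraints.

Maximizing over $\mathcal A$ is the same, without the count. Since $(N|\Sigma|)^h\le m$, the decoder runs in time polynomial in $m$.

**Version (b).** We first describe a grammar for the flagged words. Fix a non-crossing matching. Call an interval *closed* if it contains the partner of every matched position in it. For each closed interval $[i,j]$ and each count $v$, a nonterminal $G_{i,j,v}$ derives the words on $[i,j]$ that violate exactly $v$ constraints of the matching. Its rules are

$$G_{i,j,v}\to a\;G_{i+1,j,v}\qquad\text{if $i$ is unmatched,}$$

$$G_{i,j,v}\to a\;G_{i+1,i'-1,v_1}\;b\;G_{i'+1,j,v_2}\qquad\text{if $i$ is matched to $i'$.}$$

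Here $a,b\in\Sigma$, and $v-v_1-v_2$ is 1 if $(a,b)$ violates the constraint on $\{i,i'\}$, and 0 otherwise. Empty intervals are omitted and have count 0. The intervals on the right are closed because the matching is non-crossing. Taking the union of the $G_{1,N,v}$, over $v\ge t$ and over the seven matchings, gives a grammar of size polynomial in $N$.

Next, order the slots of $\Omega$ leaf by leaf, place $F$ last, and identify a set of slots with its indicator string. For each $\pi\in\Sigma^{\le h}$, introduce a nonterminal $B_\pi$. If $|\pi|=h$, it derives the indicator string of the codeword of $\pi$. Otherwise it is the start symbol of a fresh copy of the grammar above, in which each letter $a$ is replaced by $B_{\pi a}$. For the empty string $\pi$, the nonterminal $B_\pi$ derives exactly $\mathcal B$.

The same construction, applied to a grammar for $\Sigma^N$, gives $\mathcal A$. We thus obtain a grammar for $\mathcal M\subseteq\{0,1\}^J$ of size polynomial in $m$. Convert it to Chomsky normal form.

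Finally, replace each terminal rule $A\to b$, where $b\in\{0,1\}$, by $A\to T\,C_{b,1}$. Using fresh nonterminals, add the rules

$$C_{b,i}\to T\,C_{b,i+1}\quad(1\le i<W),\qquad C_{b,W}\to T\,T,\qquad T\to\mathsf a.$$

The sentence is $x=\mathsf a^{J(W+2)}$. Each parse determines a member of $\mathcal M$, and every member arises in this way. Let $y$ be any parse without marks.

Each slot occupies a fixed block of $W+2$ words. Its marked and blank parts are the $W$ rules in that block headed by the symbols $C_{1,i}$ and $C_{0,i}$, respectively. Give all remaining parts feature $+1$.

Every parse has exactly $2J-1$ of these remaining parts. They contribute the same amount to $\Phi$ for every parse, which proves (3). They contribute at most $4J-2\le U$ to any distance, which proves (4). The rule loss has $c=2(J(W+2)-1)\le2JU$. ∎

## C Proof of Theorem 5

Put $\sigma=\eta\gamma/4$ and $\gamma_1=\gamma+\sigma$. Round each part score to the nearest multiple of $\sigma$, and call the resulting vector $\theta$. By Lemma 1, $\mathcal C(w,\gamma)\subseteq\mathcal C(\theta,\gamma_1)$.

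For $0\le a<b\le N$, let $G_{a,b}(\hat y)$ be the largest increase in $\theta\cdot\hat y$ that can be obtained by relabeling the nodes strictly between $a$ and $b$. This quantity cannot decrease when the interval grows. We claim that, for every $\nu>0$,

$$\hat y\in\mathcal C(\theta,\nu)\iff G_{a,b}(\hat y)\le2\nu(b-a)\ \text{ for all }a<b. \tag{7}$$

The forward implication holds because such a relabeling changes at most $2(b-a)$ bits. For the converse, cut a competitor at the nodes where it agrees with $\hat y$. Each piece is either a single common edge, or a segment $[a,b]$ on which every edge differs. A piece of the second kind contributes $2(b-a)$ to the distance, and at most $G_{a,b}(\hat y)$ to the advantage. Summing over the pieces proves (7).

We check (7) only on a sparse set of intervals. Let $g=\lceil8/\eta\rceil$. Call $[a,b]$ a *test* if, for some integer $i$ with $1\le2^i\le N$:

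- $a$ is a multiple of $2^i$;
- $b$ is a multiple of $2^i$, or $b=N$;
- $b-a\le(2g+2)2^i$.

Let $\mathcal T$ be the set of labels with $G_{a,b}\le2\gamma_1(b-a)$ on every test. By (7), $\mathcal C(w,\gamma)\subseteq\mathcal T$.

Every interval of length $l$ lies in a test of length at most $(1+\eta/4)l$. If $l<g$, the interval is itself a test. Otherwise choose $i$ with $g2^i\le l<2g2^i$, and round the ends outward to multiples of $2^i$, stopping at $N$. This adds at most $2\cdot2^i\le2l/g$ to the length. By the monotonicity of $G$, by (7), and by Lemma 1,

$$\mathcal T\subseteq\mathcal C\big(\theta,(1+\eta/4)\gamma_1\big)\subseteq\mathcal C\big(w,(1+\eta/4)\gamma_1+\sigma\big)\subseteq\mathcal C\big(w,(1+\eta)\gamma\big).$$

So the largest loss in $\mathcal T$ is a $(1+\eta,1)$-estimate.

It remains to compute this maximum. First tabulate the best score of a segment, for each pair of positions and each pair of end values. Then $G_{a,b}(\hat y)$ is determined by the values of $\hat y$ at $a$ and $b$, together with its prefix scores at those two nodes.

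Now run a dynamic program from left to right. At position $p$, the state records the value and the prefix score at $p$. It also records them at each $a\le p$ that begins a test ending after $p$. There are at most $2g+2$ such positions for each $i$, and so $O(\eta^{-1}\log N)$ in all.

A transition chooses the value at $p+1$, checks the tests that end there, and discards the records that are no longer needed. For each state we keep the largest accumulated loss. The original part scores lie in $[-1,1]$, so a rounded prefix score takes $O(N/\sigma)$ values. The number of states at each position is therefore $(VN/(\eta\gamma))^{O(\eta^{-1}\log N)}$, which gives the stated running time. ∎
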